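# Graph rules for lifetimes and noise-driven sequences in clustered Hawkes networks near a continuous attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite spiking network, every stable pattern of activity is eventually disrupted by noise. Graph rules for combinatorial threshold-linear networks (CTLNs) identify the stable patterns of clustered, inhibition-stabilized Hawkes networks, but do not say how long a pattern lasts or which one follows it. We prove graph rules for both. They hold for large cluster size $N$ and small CTLN parameter $\epsilon$, with $N\to\infty$ taken first, under an explicit bound on the inhibitory time constant.

For any directed cluster graph, a target-free clique of size $k$ keeps all other clusters below threshold for a time $\exp\{N\epsilon b[\Phi(m/k)+o(1)]\}$. Here $b$ is the effective input, $m\ge1$ is the largest number of edges from the clique to one outside cluster, and $\Phi$ is an explicit function containing no model parameters. For undirected graphs, the same formula gives the time to switch to another maximal clique, and the next clique is one of largest overlap. The transitions can be strongly irreversible. For every directed graph $H$ without loops or sinks, we construct an undirected cluster graph, four times as large, in which spiking noise drives activity along the arrows of $H$.

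## I. Introduction

Cortical activity often dwells in one pattern and then jumps to another. Networks of clustered spiking neurons are a standard model of this metastability [1, 2]. To predict their behavior from their connectivity, we need to know which patterns are stable, how long each lasts, and in what order they occur.

Lienkaemper and Ocker [3] addressed the first question by deriving the CTLN as a mean-field theory of clustered, inhibition-stabilized Hawkes networks. In a CTLN, every target-free clique of the cluster graph supports a stable fixed point. For undirected graphs these are the maximal cliques, and there are no other stable fixed points [4, 5]. Directed graphs can have others, but not in nondegenerate networks with small $\epsilon$ [6].

These rules concern deterministic dynamics, so they leave the other two questions open. Lienkaemper and Ocker point to Freidlin–Wentzell theory [7] as a route to transition times. That theory leads to a variational problem, which is difficult here because the dynamics are not a gradient flow and a cluster below threshold emits no noise.

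Switching times have been computed by WKB methods in models with one or two populations [8], and estimated using mesoscopic equations [9] and replica-mean-field theory [10]. Rigorous results include metastability of an excitatory spiking population [11] and long-time stability of Hawkes processes on random graphs [12]. We know of no earlier formula for the lifetimes of CTLN attractors in terms of the graph.

Here we obtain such a formula for the spiking model of [3], keeping its random connectivity and its noisy inhibition of finite speed. We work at small $\epsilon$, where the network is close to a continuous attractor. Poisson spiking is known to cause diffusion along continuous attractors [13]. In our setting the attractor is the clique complex of the graph, and the cost of crossing one of its simplices can be computed exactly. This gives a rule for lifetimes, a rule for successors, and a way to store sequences in symmetric connectivity.

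## II. Results

### A. At small $\epsilon$, activity stays near the clique complex.

The network has $n$ excitatory clusters of $N$ neurons each and $N_I$ inhibitory neurons, with $N_I/N\to\nu\in(0,\infty)$. Neuron $i$, in population $\alpha$, spikes at rate $[v_i]_+=\max(v_i,0)$, where

$$\tau_\alpha\dot v_i=-v_i+\sum_jJ_{ij}\dot s_j+b_\alpha \tag{1}$$

and $\dot s_j$ is the spike train of neuron $j$. We set $\tau_E=1$ and $\tau_I=\tau>0$. For $i\in\alpha$ and $j\in\beta$, the weight is $J_{ij}=A_{ij}\bar J_{\alpha\beta}/(p_{\alpha\beta}N_\beta)$. The $A_{ij}$ are independent Bernoulli variables with fixed means $p_{\alpha\beta}\in(0,1]$, and $N_\beta$ is the size of population $\beta$.

A loopless directed graph $G$ sets the mean excitatory weights:

$$\bar J_{\alpha\beta}=\begin{cases}J&\beta=\alpha,\\ J-1+\epsilon&\beta\to\alpha,\\ J-1-\delta&\text{otherwise.}\end{cases}$$

We assume $0<\delta\le J-1$, $\bar J_{IE}>0>\bar J_{EI}$, $\bar J_{II}\le0$ and $b_I\ge0$. We also assume the balance and input conditions of [3]:

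$$J+\frac{\bar J_{EI}\bar J_{IE}}{1-\bar J_{II}}=0,\qquad b:=b_E+\frac{\bar J_{EI}\,b_I}{1-\bar J_{II}}>0 .$$

The effective inhibitory time constant is $\theta=\tau/(1-\bar J_{II})$.

The population state $z=(x,y,w)$ consists of the filtered excitatory rates $x_\alpha$, the filtered inhibitory rate $y$, and the mean-field inhibitory voltage $w$ (Appendix A.1). At $\epsilon=0$, every $x\ge0$ that is supported on a clique and sums to $b$ gives a mean-field fixed point. These points form the clique complex of $G$.

A bidirectional clique $\sigma$ is *target-free* if no outside vertex receives an edge from all its members. For small $\epsilon>0$, such a clique of size $k$ has a fixed point $z_\sigma$, with $x_\alpha=b/(k-(k-1)\epsilon)$ on $\sigma$ and $x_\alpha=0$ elsewhere. The network *starts at* $\sigma$ if all synaptic filters start at their fixed-point values. It *visits* $\sigma$ when $|z-z_\sigma|\le\epsilon$.

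The graph and all parameters except $N$ and $\epsilon$ are fixed. "With high probability" means with probability tending to one as $N\to\infty$, over both connectivity and spikes. A random time $T$ *has exponent* $\beta$ if, for every $\eta>0$ and every sufficiently small fixed $\epsilon>0$,

$$e^{N\epsilon b(\beta-\eta)}\le T\le e^{N\epsilon b(\beta+\eta)}\quad\text{with high probability.}$$

### B. The lifetime of a clique is set by its overlap fraction.

For $0<\omega<1$, define

$$\Phi(\omega)=2\int_0^1\frac{(1-\omega)t\,dt}{(1-\omega)t+\omega(1-t)}
=\frac{2(1-\omega)}{1-2\omega}\left[1-\frac{\omega}{1-2\omega}\ln\frac{1-\omega}{\omega}\right], \tag{2}$$

with $\Phi(1/2)=1$. This function decreases strictly from $2$ to $0$.

**Theorem 1 (Lifetime rule).** *Let $G$ be a directed graph and $\sigma$ a target-free clique of size $k$. Let*

$$m=\max_{j\notin\sigma}\#\{\alpha\in\sigma:\alpha\to j\},$$

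*and assume $m\ge1$ and $\theta k(J-1)<1$. If the network starts at $\sigma$, the first time that the average voltage of an outside cluster reaches threshold has exponent $\Phi(m/k)$.*

The condition on $\theta$ is the $\epsilon\to0$ form of the linear stability condition for $z_\sigma$ found in [3]. Within this range, the exponent does not depend on $\delta$, on the connection probabilities, or on the strength, speed or size of the inhibitory population. The theorem makes the target-free clique rule quantitative: that rule asks whether $m<k$, and the ratio $m/k$ measures how robust the clique is.

The formula has a simple heuristic explanation. Split $\sigma$ into groups of $m$ and $d=k-m$ clusters, and let $Z$ be the difference of their mean voltages. Shared inhibition and its noise cancel from $Z$. What remains is a drift $-\epsilon Z$ and noise of variance $V(Z)/N$ per unit time, where

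$$V(Z)=\frac{b+(d-m)Z}{md}.$$

The second group falls silent at $Z=b/m$, which releases an outside cluster from inhibition. The Kramers exponent for reaching this point is $N\epsilon$ times

$$\int_0^{b/m}\frac{2Z}{V(Z)}\,dZ=b\,\Phi(m/k). \tag{3}$$

The proof shows that no other route is cheaper, and that activating the silent outside cluster adds only a lower-order cost.

### C. In undirected graphs, the next clique is one of largest overlap.

In a directed graph, a newly active cluster may always be suppressed again. In an undirected graph, it can lead to another attractor. To follow the network between attractors we assume

$$\theta(\Lambda-1)<1, \tag{4}$$

where $\Lambda$ is the largest eigenvalue of the $n\times n$ excitatory weight matrix at $\epsilon=0$. For a complete graph, this is the condition in Theorem 1.

**Theorem 2 (Succession rule).** *Let $G$ be undirected and assume (4). Let $\sigma$ be a maximal clique of size $k$, and suppose that its largest intersection with another maximal clique has size $m\ge1$. Start the network at $\sigma$.*

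1. *The time of the first visit to another maximal clique has exponent $\Phi(m/k)$.*
2. *For every sufficiently small $\epsilon>0$, with high probability that clique meets $\sigma$ in exactly $m$ vertices.*

For example, the graph in Fig. 1C of [3] has maximal cliques $\{1,2,4\}$, $\{2,3,4\}$, $\{4,5\}$ and $\{6\}$. At small $\epsilon$, the two triangles switch to each other with exponent $\Phi(2/3)\approx0.77$. The pair $\{4,5\}$ lasts exponentially longer, with exponent $1$.

Symmetric CTLNs have an energy function [14], but it does not give these lifetimes. The energy difference between the center of a clique and the center of its shared face is proportional to $1/m-1/k$, to first order in $\epsilon$. This ranks $(k,m)=(2,1)$ as more stable than $(6,2)$. Theorem 2 gives the opposite order, since $\Phi(1/3)\approx1.23$.

### D. Undirected graphs can store arbitrary directed sequences.

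Let $H$ be a finite directed graph without loops or sinks. Build an undirected graph $G(H)$ in two steps:

- For each vertex $i$ of $H$, take a four-vertex clique $B_i=\{(i,1),\dots,(i,4)\}$, called a *block*.
- For each arrow $i\to j$, join $(i,4)$ to $(j,1)$ and $(j,2)$.

**Theorem 3 (Sequence rule).** *Let $G=G(H)$, assume (4), and start the network at $B_i$. For every sufficiently small $\epsilon>0$, with high probability the first other block visited is a $B_j$ with $i\to j$ in $H$. The time of this visit has exponent $\Phi(1/4)$. The same holds for each of any fixed number of subsequent steps.*

If $H$ is a directed cycle of length at least three, activity therefore circulates in one direction. The cluster connectivity is symmetric, the input is constant, and the mean-field dynamics have a Lyapunov function throughout the region visited.

Each arrow creates a triangle that shares one vertex with $B_i$ and two with $B_j$. A forward step costs

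$$\Phi(1/4)=3-\tfrac32\ln3\approx1.352 .$$

Entering the triangle backward costs only $\Phi(1/2)=1$, but the network then almost always falls back into $B_j$. A complete backward step costs at least

$$\Phi(1/2)+\Phi(1/3)-\Phi(2/3)=7-8\ln2\approx1.455 . \tag{5}$$

The gap between these two numbers sets the direction.

## III. Discussion

We have shown that, for small $\epsilon$, the cluster graph determines the lifetime exponents of clique attractors in a spiking network. For undirected graphs it also constrains the order in which they appear. The results do not require infinitely fast inhibition, because the slow variables are voltage differences, from which shared inhibition cancels.

Transitions to the most strongly overlapping pattern have been used to model memory recall, driven there by oscillating inhibition [15]. Theorem 2 derives such a rule from spiking noise alone. Sequences are classically stored in asymmetric weights [16]. The mechanism of Theorem 3 is instead a ratchet driven by state-dependent noise, in the sense of Büttiker and Landauer [17]. Related work shows that unequal noise strengths break detailed balance in symmetric networks [18], and that ratchets can simulate active dynamics [19]. Here the Poisson statistics of spiking supply the noise profile, and the graph programs the ratchet.

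Our results have several limits. We take $N\to\infty$ before $\epsilon\to0$, and the required smallness of $\epsilon$ depends on the graph and parameters. We do not compute prefactors or break ties between equally overlapping cliques. For directed graphs, Theorem 1 concerns the first recruitment of an outside cluster, which need not cause a switch. Lifetimes of limit cycles and chaotic attractors remain open.

## Appendix A: Methods

Unless stated otherwise, $c,C>0$ denote constants independent of $N$ and $\epsilon$.

### 1. From neurons to populations

Let $\xi_j$ and $\xi_j'$ be the spike train of neuron $j$ filtered by unit-mass exponential kernels with time constants $1$ and $\tau$. Then $v_i=b_E+\sum_jJ_{ij}\xi_j$ for excitatory neurons, and $v_i=b_I+\sum_jJ_{ij}\xi'_j$ for inhibitory neurons.

Let $x_\alpha$ and $y$ be the population averages of $\xi_j$. Let $v_\alpha$ and $w=v_I$ be the voltages obtained by replacing each $J_{ij}$ by its mean. If $\rho_\alpha$ denotes the population-averaged spike train, then exactly

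$$\dot x_\alpha=-x_\alpha+\rho_\alpha,\qquad \dot y=-y+\rho_I,\qquad \tau\dot w=-w+b_I+\bar J_{IE}\sum_{\alpha\le n}\rho_\alpha+\bar J_{II}\rho_I. \tag{A1}$$

The mean-field flow is (A1) with $\rho_\alpha=\lambda_\alpha(z):=[v_\alpha]_+$.

Define

$$S=\sum_\alpha x_\alpha,\qquad h=|\bar J_{EI}|\Big(y-\frac{b_I}{1-\bar J_{II}}\Big),\qquad r=JS-h,\qquad \Gamma_\alpha=\sum_{\beta\ne\alpha,\ \beta\not\to\alpha}x_\beta .$$

The excitatory voltages are then

$$v_\alpha=u+(1-\epsilon)x_\alpha-(\delta+\epsilon)\Gamma_\alpha,\qquad u:=b-(1-\epsilon)S+r. \tag{A2}$$

Call a process obeying (A1) *admissible* if population $\alpha$ spikes with predictable intensity $N_\alpha\lambda^N_\alpha$, where $|\lambda_\alpha^N-\lambda_\alpha(z)|\le\eta_N$ for a deterministic sequence $\eta_N\to0$. Such a process need not be Markov. All our estimates for admissible processes hold conditionally on the past at any stopping time.

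The next proposition uses a cut-norm estimate of the kind used for diffusions in [20].

**Proposition 1.** *There is $\eta_N\to0$ such that, with high probability,*

$$\frac1{N_\alpha}\sum_{i\in\alpha}|v_i-v_\alpha|\le\eta_N$$

*for all populations, until time $e^N$ or until $S$ first exceeds $2b$.*

*Proof.* Put $\tilde J_{ij}=J_{ij}-\mathbb EJ_{ij}$. These variables are independent, centered and bounded by $C/N$. Hoeffding's inequality and a union bound over pairs of sign vectors give, with high probability,

$$\|\tilde J\xi\|_1\le C\sqrt N\,\|\xi\|_\infty\quad\text{for all vectors }\xi.$$

Splitting a nonnegative vector at height $N^{1/4}$ gives

$$\frac1N\|\tilde J\xi\|_1\le CN^{-1/4}+\frac CN\sum_j[\xi_j-N^{1/4}]_+ .$$

While $S\le2b$, each unit time interval contains at most $CN$ excitatory spikes, so every neuron has rate at most $C$. We may therefore obtain the spikes by thinning independent Poisson processes of rate $C$. On $[l,l+1]$, both filters of neuron $j$ are bounded by

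$$X_j=C+C\sum_{i\le l}e^{-c(l-i)}\Pi_{ji},$$

where the $\Pi_{ji}$ are independent Poisson variables of mean $C$.

For $s\ge0$ we have $\mathbb Ee^{sX_j}\le\exp(Ce^{Cs})$. Taking $s=c'\ln N$ with $c'$ small gives $\mathbb E\exp(s[X_j-N^{1/4}]_+)\le2$. Hence

$$\mathbb P\Big(\sum_j[X_j-N^{1/4}]_+>N/\sqrt{\ln N}\Big)\le e^{CN-c'N\sqrt{\ln N}}.$$

A union bound over $l\le e^N$ completes the proof. ∎

If this bound ever fails, continue (A1) with the exact intensities $N_\alpha\lambda_\alpha(z)$. The resulting process is admissible, and with high probability it agrees with the network over the period in Proposition 1. It therefore suffices to study admissible processes.

### 2. A Lyapunov function that also controls the noise

In Secs. 2–5, $G$ is undirected and (4) holds. Write $e_\alpha/N_\alpha$ for the jump of $z$ caused by a spike in population $\alpha$. Set $\nu_\alpha=1$ for excitatory clusters and $\nu_I=\nu$. With $\dot z$ denoting the mean-field vector field, define

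$$\mathcal H(z,p)=p\cdot\dot z+\sum_\alpha\nu_\alpha\lambda_\alpha(z)\Big(e^{p\cdot e_\alpha/\nu_\alpha}-1-\frac{p\cdot e_\alpha}{\nu_\alpha}\Big).$$

This Hamiltonian is convex in $p$ and is at least $p\cdot\dot z$.

**Proposition 2.** *For small $\epsilon$ there is a $C^1$ function $L$ such that $\mathcal N=\{z:x\ge0,\ L\le\sqrt\epsilon\}$ is compact and the following hold.*

*(a) On $\mathcal N$ we have $w\ge c$, $|S-b|+|u|\le C\epsilon^{1/4}$, and $x_\alpha x_\beta\le C\sqrt\epsilon$ for distinct nonadjacent $\alpha,\beta$.*

*(b) For some $\kappa>0$ independent of $\epsilon$, $\mathcal H(z,\kappa\nabla L)\le0$ on $\mathcal N$, with equality only at fixed points.*

*(c) At a fixed point in $\mathcal N$, both $u$ and $L$ are $O(\epsilon)$. The largest $x_\alpha$ are equal on a clique, and all the others are $O(\epsilon)$.*

*Proof.* Following the idea of [21], we add a kinetic term to the CTLN energy. Let $K$ be the excitatory weight matrix minus the identity. Put $f=v-x=(b-h)\mathbf 1+Kx$, so that $\dot x_\alpha=f_\alpha+[-v_\alpha]_+$.

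Define $q$ like $h$, with $w$ in place of $y$, and put $\zeta=\theta(q-h)-r$. Where $w>0$, the flow satisfies $\dot h=q-h$ and $\theta\dot q=-q+J(S+\dot S)$. It follows that

$$\theta\dot h=r+\zeta,\qquad \theta\dot r=\theta J\dot S-r-\zeta,\qquad\dot\zeta=-\zeta .$$

Define, with sums over ordered pairs of distinct vertices,

$$E=\frac{(S-b)^2}2-\frac\epsilon2\sum_{\alpha\sim\beta}x_\alpha x_\beta+\frac\delta2\sum_{\alpha\not\sim\beta}x_\alpha x_\beta,\qquad
\Psi=\frac12\sum_{\alpha\le n}\big(f_\alpha^2-[-v_\alpha]_+^2\big).$$

Then $\Psi\ge0$ for $x\ge0$, and

$$\partial_\alpha E=r-f_\alpha,\qquad f\cdot\dot x=|\dot x|^2+\sum_\alpha x_\alpha[-v_\alpha]_+,\qquad \dot\Psi=\dot x\cdot\dot f-\sum_\alpha x_\alpha[-v_\alpha]_+ .$$

Combining these identities gives

$$\frac d{dt}(E+\theta\Psi)\le-|\dot x|^2+\theta\,\dot x\cdot K\dot x-\dot S\zeta .$$

By (4), the first two terms sum to at most $-c|\dot x|^2$. Set

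$$L=E+\theta\Psi+\gamma_1r^2+\gamma_2\zeta^2,$$

choosing first $\gamma_1>0$ small and then $\gamma_2$ large. Then $\dot L\le-c\mathcal D$, where $\mathcal D=|\dot x|^2+r^2+\zeta^2$ vanishes exactly at fixed points.

The only negative term in $L$ is at least $-\epsilon S^2/2$. This gives compactness and (a). In particular $q=Jb+O(\epsilon^{1/4})$ on $\mathcal N$, so $w\ge c$ there.

For (b), note that $\partial_hL$ and $\partial_qL$ are $O(\sqrt{\mathcal D})$. If $\lambda_\alpha>0$, then $f_\alpha=\dot x_\alpha$ and $\partial_{x_\alpha}\Psi=(K\dot x)_\alpha$, so $\partial_{x_\alpha}L=O(\sqrt{\mathcal D})$ as well. Therefore

$$\mathcal H(z,\kappa\nabla L)\le(-c\kappa+C\kappa^2)\mathcal D,$$

and a small $\kappa$ suffices.

For (c), let $x_\alpha$ be largest. By (a) and (A2), the non-neighbors of $\alpha$ are below threshold. Hence $\Gamma_\alpha=0$ and $u=\epsilon x_\alpha$. Every active $\beta$ satisfies $u=\epsilon x_\beta+(\delta+\epsilon)\Gamma_\beta$. The active clusters with $\Gamma_\beta=0$ form a clique and have $x_\beta=x_\alpha$. Any other active $\beta$ has an active non-neighbor $j$, so $\delta x_\beta\le\delta\Gamma_j\le u$. Finally, $L=E=b(b-S)/2=O(\epsilon)$. ∎

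We use three consequences repeatedly. Here $o(1)$ refers to $\epsilon\to0$.

- On $\mathcal N$, $v_\beta\le x_\beta+o(1)$ for every cluster.
- If $x_\alpha$ is bounded below, then $v_\alpha=x_\alpha+o(1)$. Each non-neighbor $j$ of $\alpha$ then has $x_j=o(1)$ and is below threshold.
- A fixed point in $\mathcal N$ supported inside a maximal clique $\sigma$ equals $z_\sigma$, because $u>0$ and $\Gamma_\alpha=0$ on $\sigma$.

### 3. Two estimates for rare events

The next two propositions adapt the standard exponential-martingale and change-of-measure arguments [7, 22]. In both, $\epsilon$ is fixed and constants may depend on it.

Let $\mathcal K\subset\mathcal N$ be compact. A *subsolution* on $\mathcal K$ is a finite maximum $g=\max_ig_i$ of functions that are $C^1$ near $\mathcal K$, such that $\mathcal H(z,\nabla g_i)\le0$ whenever $z\in\mathcal K$ and $g_i(z)=g(z)$.

**Proposition 3.** *Suppose a subsolution $g$ is at most $l_0$ at the initial state and at all fixed points in $\mathcal K$. For every stopping time $T$ no later than the exit from $\mathcal K$,*

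$$\mathbb P\big(g(z(T))\ge l_1\big)\le(1+\mathbb ET)\,e^{-N(l_1-l_0)+o(N)},$$

*uniformly in $T$ and in the initial state.*

*Proof.* We may assume $\mathbb ET<\infty$. Fix a small $\gamma>0$, and put $F_i=(1-\gamma)g_i+\gamma\kappa L$ and $F=\max_iF_i$. Then $|F-g|\le C\gamma$. Uniformly on $\mathcal K$, the predictable drift of $e^{NF_i}$ is

$$Ne^{NF_i}\big[\mathcal H(z,\nabla F_i)+o(1)\big].$$

The compact set $\{z\in\mathcal K:F\ge l_0+(C+1)\gamma\}$ contains no fixed point. On this set, convexity and Proposition 2(b) give $\mathcal H(z,\nabla F_i)<0$ for every maximizing $i$. By compactness, there is $c'>0$ such that $\mathcal H(z,\nabla F_i)\le-c'$ there whenever $F_i\ge F-c'$. The remaining indices contribute exponentially less. So $\sum_ie^{NF_i}$ has negative drift on this set for large $N$.

Elsewhere in $\mathcal K$, its drift is at most $C'Ne^{N(l_0+(C+1)\gamma)}$. Apply optional stopping and Markov's inequality, and then let $\gamma\to0$. ∎

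Taking $g=\kappa L$ shows that, from a visit to a maximal clique, the probability of leaving $\mathcal N$ by time $t$ is at most $(1+t)e^{-cN\sqrt\epsilon}$. This is negligible for $t\le e^{3N\epsilon b}$, which covers all times in our theorems. **From now on, all stopping times are truncated at the exit from $\mathcal N$.**

A *controlled path* is a solution of (A1) on a finite time interval, with prescribed bounded, piecewise continuous rates $\rho_\alpha(t)\ge0$. We require $\lambda_\alpha(z(t))$ to be bounded away from zero on $\{t:\rho_\alpha(t)>0\}$. Its cost is

$$I=\int\sum_\alpha\nu_\alpha\,\ell(\rho_\alpha,\lambda_\alpha)\,dt,\qquad \ell(\rho,\lambda)=\rho\ln\frac\rho\lambda-\rho+\lambda .$$

We have $\ell(0,\lambda)=\lambda$ and

$$\ell(\rho,\lambda)\le\frac{(\rho-\lambda)^2}{\lambda},\qquad \ell(\rho,\lambda)\le\frac{(\rho-\lambda)^2}{2\min(\rho,\lambda)} . \tag{A3}$$

**Proposition 4.** *Fix a controlled path of cost $I$ and $\eta>0$. For large $N$, an admissible process that starts close enough to the path's initial point stays within $\eta$ of the path with probability at least $e^{-N(I+\eta)}$.*

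*Proof.* Change the intensities to $N_\alpha\rho_\alpha(t)$ until the process leaves a thin tube around the path. The positivity requirement makes the new law absolutely continuous with respect to the old one.

Under the new law, the process stays in the tube with high probability, by the law of large numbers. The log likelihood ratio has compensator $\int\sum_\alpha N_\alpha\ell(\rho_\alpha,\lambda_\alpha^N)\,dt$ and a martingale part of variance $O(N)$. For a thin enough tube, it is therefore at most $N(I+\eta/2)$ with high probability. Changing back proves the bound. ∎

### 4. Lower bounds on transition costs

Fix a small $a>0$. We write $[\![\beta]\!]$ for a quantity $\exp\{N\epsilon b(\beta+\text{error})\}$ whose error vanishes as $N\to\infty$, then $\epsilon\to0$, then $a\to0$.

Let $\sigma$ be a maximal clique of size $k$. Let $1\le m<k$ be such that no outside vertex has more than $m$ neighbors in $\sigma$. After a visit to $\sigma$, a *departure* occurs when the $(m+1)$-th largest $x_\alpha$, $\alpha\in\sigma$, first falls to $a$. Its *core* consists of the $m$ most active clusters of $\sigma$. The departure is *uneven* if two rates in the core differ by more than $b/(4n)$.

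**Proposition 5.** *There is $c_*\in(0,1)$, independent of $a$, such that the following hold for every stopping time $T$.*

*(a) From a visit to $\sigma$, a departure by time $T$ has probability at most $(1+\mathbb ET)[\![-\Phi(m/k)]\!]$. An uneven departure has probability at most $(1+\mathbb ET)[\![-\Phi(m/k)-c_*]\!]$.*

*(b) Start in $\mathcal N$ with $x_\alpha\ge\max_\beta x_\beta-b/(4n)$. The probability that $x_\alpha$ falls to $b/(2n)$ by time $T$ is at most $(1+\mathbb ET)[\![-c_*]\!]$.*

*(c) Suppose the maximal cliques containing a vertex $o$ have size three or four and pairwise meet only in $o$. Start from a visit to any maximal clique, or from a state of $\mathcal N$ with $x_o\le b/5$. When $x_o$ first reaches $b-a$, the activity lies, up to $o(1)$, in a unique maximal clique containing $o$. The probability that this happens by time $T$ in a given clique $\sigma'$ is at most $(1+\mathbb ET)[\![-\Phi(1/|\sigma'|)]\!]$.*

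*Proof.* We begin with an estimate common to all three parts. Consider a clique such that every outside cluster above threshold is adjacent to all its members. For $\alpha$ in this clique,

$$\dot v_\alpha=-\epsilon v_\alpha+(1-\epsilon)[-v_\alpha]_++(\text{a term independent of }\alpha).$$

Up to a common shift of these voltages, a spike in a member $\alpha$ raises $v_\alpha$ by $(1-\epsilon)/N$. Spikes of all other populations above threshold cause only a common shift.

Let $\chi$ be a $C^1$ function of the voltage differences in the clique. Its gradient $p$ in $v$ sums to zero. If $p$ is bounded and $p_\alpha\le0$ whenever $v_\alpha<0$, then

$$\mathcal H(z,\epsilon\nabla\chi)\le\epsilon^2\Big[-p\cdot v+\frac12\sum_\alpha\lambda_\alpha p_\alpha^2+O(\epsilon)|p|^2\Big]. \tag{A4}$$

*Part (a).* Let $\mathcal K$ be the part of $\mathcal N$ where at least $m+1$ clusters of $\sigma$ have $x_\alpha\ge a$. Every outside cluster is a non-neighbor of one of these, so it is below threshold. Thus $z_\sigma$ is the only fixed point in $\mathcal K$. On $\sigma$ we have

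$$v_\alpha=x_\alpha+o(1),\qquad \lambda_\alpha=v_\alpha+o(1),\qquad \sum_{\alpha\in\sigma}v_\alpha=b+o(1).$$

Put $d=k-m$. For $M\subset\sigma$ of size $m$, let $p^M=\mathbf 1_M/m-\mathbf 1_{\sigma\setminus M}/d$ and $Z=p^M\cdot v$. Then

$$\sum_\alpha v_\alpha(p^M_\alpha)^2=V(Z)+o(1).$$

Let $\varphi(Z)=\int_0^Z2t/V(t)\,dt$ for $Z\ge0$, and $\varphi(Z)=0$ for $Z<0$. To penalize uneven departures, define for $\alpha,\beta\in M$

$$Q=se^{-K_0Z}(v_\alpha-v_\beta)^2,\qquad \tilde Z=Z+Q,\qquad g=\epsilon(1-a)\max_{M,\alpha,\beta}\varphi(\tilde Z).$$

We will choose $K_0$ large and then $s>0$ small, both independently of $a$ and $\epsilon$. For small $s$, $V$ is bounded below on the range where it is used.

We claim that $g$ is a subsolution. Where $g=0$, the maximizing gradients vanish and there is nothing to check. Where $g>0$, a maximizing $M$ contains the $m$ largest voltages. Indeed, exchanging a member for a cluster whose voltage is larger by $t$ increases $Z$ by $t(1/m+1/d)$ and changes $Q$ by only $O(st)$. Hence $Z\ge0$ and all members of $M$ are above threshold.

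The gradient $\pi$ of $\tilde Z$ is negative on $\sigma\setminus M$, so (A4) applies. Direct calculation gives

$$\pi\cdot v=\tilde Z+(1-K_0Z)Q,$$

$$\sum_\gamma\lambda_\gamma\pi_\gamma^2=(1-2K_0Q)V(Z)+\frac{4Q}m+O(sQ)+o(1).$$

Since $V$ is affine, taking $K_0$ large and then $s$ small makes the second expression at most $(1-K_0Q)V(\tilde Z)+o(1)$. Also $\pi\cdot v\ge(1-K_0Q)\tilde Z$, and we may assume $K_0Q\le1/2$.

Substitute $p=(1-a)\varphi'(\tilde Z)\pi$, using $\varphi'(\tilde Z)=2\tilde Z/V(\tilde Z)$. The bracket in (A4) is at most

$$(1-a)\,\varphi'(\tilde Z)\,\tilde Z\,\big[-a(1-K_0Q)+o(1)\big]\le0 .$$

This proves the claim.

At a visit to $\sigma$, $g=o(\epsilon)$. At a departure, the core has $Z\ge b/m-Ca$, so (3) gives $g\ge\epsilon b(\Phi(m/k)-Ca)$. At an uneven departure, some pair in the core also has $Q$ bounded below independently of $a$. This adds at least $\epsilon bc_*$ to the bound on $g$. Proposition 3 proves (a).

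*Part (b).* On $\mathcal K=\{z\in\mathcal N:x_\alpha\ge b/(2n)\}$, take

$$g=\frac\epsilon{2b}\max_\beta[v_\beta-v_\alpha]_+^2 ,$$

with $\beta$ ranging over excitatory clusters. If $\Delta=v_\beta-v_\alpha>0$, then $x_\beta\ge b/(2n)-o(1)$. So $\alpha$ and $\beta$ are adjacent and above threshold, and all their non-neighbors are below threshold.

Apply (A4) to the clique $\{\alpha,\beta\}$. Since $\lambda_\alpha+\lambda_\beta\le b+o(1)$, the bracket is at most $-\Delta^2(1-o(1))/(2b)$. Thus $g$ is a subsolution. It vanishes at the fixed points in $\mathcal K$, by Proposition 2(c).

Initially $\max_\beta\Delta\le b/(4n)+o(1)$. When $x_\alpha=b/(2n)$, we have $\max_\beta\Delta\ge b/(2n)-o(1)$, because the largest rate is at least $b/n-o(1)$. Proposition 3 proves (b), after decreasing $c_*$ if necessary.

*Part (c).* Where $b/5\le x_o\le b-a$, some other cluster has rate at least $a/(2n)$. This cluster and $o$ lie in a unique maximal clique $\sigma'$. Every cluster outside $\sigma'$ is a non-neighbor of one of the two, and so is below threshold. The regions belonging to different $\sigma'$ are disjoint and compact.

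On the region of $\sigma'$, take $g=\epsilon(1-a)\varphi(Z)$, defined as in (a) with $M=\{o\}$ and $s=0$. The same calculation shows that it is a subsolution. Because $|\sigma'|\le4$, it vanishes near $x_o=b/5$, so it extends by zero to $x_o\le b/5$. The only fixed point in the region of $\sigma'$ is $z_{\sigma'}$, where $g=0$. Initially $g=o(\epsilon)$, and at $x_o=b-a$ we have $g\ge\epsilon b(\Phi(1/|\sigma'|)-Ca)$. Apply Proposition 3. ∎

We will also need to count departures. Consider disjoint sojourns, each running from a visit to $\sigma$ to the next departure. Let $n_t$ be the number completed by time $t$. Summing (a) over the sojourns, each truncated at $t$, gives

$$\mathbb En_t\le(1+\mathbb En_t+t)[\![-\Phi(m/k)]\!].$$

We may rearrange this by first limiting the number of sojourns and then removing the limit. The same sum bounds the number of uneven departures, so

$$\mathbb En_t\le(1+t)[\![-\Phi(m/k)]\!],\qquad \mathbb En_t^{\rm uneven}\le(1+t)[\![-\Phi(m/k)-c_*]\!]. \tag{A5}$$

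### 5. Paths that attain the bound

Call a state *parked on* a clique $M$ if $u=\epsilon^2$, the clusters of $M$ have equal rates, and the other clusters have total rate at most $\epsilon^3$.

**Proposition 6.** *There are controlled paths with the following endpoints and costs.*

*(a) From $z_\sigma$, for a maximal clique $\sigma$, to a state parked on any nonempty $M\subsetneq\sigma$, at cost at most $\epsilon b\Phi(|M|/|\sigma|)+O(\epsilon^{3/2})$.*

*(b) From any fixed point in $\mathcal N$ to a state parked on some clique $M$, at cost $O(\epsilon^{3/2})$.*

*For any maximal clique $\sigma'\supseteq M$, either path can be continued to an arbitrarily small neighborhood of $z_{\sigma'}$ at additional cost $O(\epsilon^{3/2})$.*

*Proof.* Always choose

$$\rho_I=\frac{b_I+\bar J_{IE}\sum_{\alpha\le n}\rho_\alpha}{1-\bar J_{II}}.$$

Starting from a fixed point, this keeps $r=0$. Hence $S=(b-u)/(1-\epsilon)$, and we can prescribe $u$ by prescribing $S$. We also have

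$$\rho_I=y+\dot y,\qquad \tau\frac d{dt}(w-y)=-(w-y)+(1-\tau)\dot y,\qquad \dot y=O(|\dot u|).$$

Our paths will have $\dot u=O(\sqrt\epsilon)$ and $\int\dot u^2dt=O(\epsilon^{3/2})$. The $L^\infty$ and $L^2$ bounds for this stable linear equation then keep $w$ bounded below and make the total inhibitory cost $O(\epsilon^{3/2})$.

At each stage, the clusters of $M$ share a value $X$ and those of a set $D$ share a value $Y$, where $M\cup D$ is a clique. No other excitatory cluster spikes. Remnants of earlier activity, of total size $R$, are added to these values and decay as $e^{-t}$. Prescribing $Y$ and $u$ determines $X$. By (A2),

$$\rho_\alpha-v_\alpha=\dot x_\alpha+\epsilon x_\alpha-u+O(R),\qquad\alpha\in M\cup D. \tag{A6}$$

Any other cluster costs at most $[u+R]_+$ per unit time. It costs nothing if $M\cup D$ is maximal and $\delta\min(X,Y)\ge u+R$.

A *ramp* changes $u$ linearly by $O(\epsilon)$ in time $\sqrt\epsilon$. When $Y$ is of order one, a ramp may change $Y$ in the same way. Each ramp below costs $O(\epsilon)$ per unit time, and so $O(\epsilon^{3/2})$ in total. Let $K_1$ be a large constant.

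*Step 1: climbing to a face.* Let $D=\sigma\setminus M$, and let $m,d,k$ be the sizes of $M,D,\sigma$. For $0\le Z\le b/m$, set

$$X_0=\frac{b+dZ}k,\qquad Y_0=\frac{b-mZ}k,\qquad P=\frac{2Z}{V(Z)},\qquad \mu=Y_0-\frac{mZ}k+\frac{Y_0P}d .$$

Ramp from $z_\sigma$ to the values $(Y,u)=(Y_0,\epsilon\mu)$ at $Z=\epsilon$. Keep these relations and let $\dot Z=\epsilon Z$, until $Y=K_1\epsilon$. This takes time $O(\epsilon^{-1}\ln\epsilon^{-1})$.

Since $V=X_0/m+Y_0/d$, equation (A6) gives

$$\rho_\alpha-v_\alpha=\begin{cases}\epsilon X_0P/m+O(\epsilon^2)&\alpha\in M,\\ -\epsilon Y_0P/d+O(\epsilon^2)&\alpha\in D.\end{cases}$$

Both $\rho_\alpha$ and $v_\alpha$ are within $C\epsilon$ of $X_0$ on $M$ and of $Y_0$ on $D$, with $C$ independent of $K_1$. By (A3), the cost per unit time is at most $\epsilon^2P^2V/2+O(\epsilon^3)$. Using $dt=dZ/(\epsilon Z)$, the total is at most

$$\epsilon\int_0^{b/m}P\,dZ+O(\epsilon^2\ln\epsilon^{-1})=\epsilon b\Phi(m/k)+O(\epsilon^2\ln\epsilon^{-1}).$$

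*Step 2: parking.* Now $u$ and all rates outside $M$ are $O(\epsilon)$. By Proposition 2(c), this is also the starting situation in (b). Stop all excitatory spiking outside $M$. Ramp $u$ to $-C\epsilon$, with $C$ large enough to hold those clusters below threshold. Wait for time $3\ln\epsilon^{-1}$, at cost $O(\epsilon^2)$ per unit time. Then ramp $u$ to $\epsilon^2$. The state is now parked, which proves (a) and (b).

*Step 3: activating new clusters.* Put $D=\sigma'\setminus M$ and $k'=|\sigma'|$. If $D$ is empty, go directly to the final ramp in Step 4. Otherwise keep $u=\epsilon^2$ and let $Y=\epsilon^2t^2$, until $Y=K_1\epsilon$. On $D$,

$$v_\alpha\ge(Y+\epsilon^2)/2,\qquad \rho_\alpha-v_\alpha=O(\epsilon\sqrt Y+\epsilon^2).$$

On $M$, $\rho_\alpha-v_\alpha=O(\epsilon)$. Every cluster therefore costs $O(\epsilon^2)$ per unit time, for a time $O(\epsilon^{-1/2})$. Then ramp $u$ to $\epsilon b/k'$, holding $Y$ fixed.

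*Step 4: descending.* Keep $u$ fixed. Let $Y=(b-|M|Z)/k'$ with $\dot Z=-\epsilon Z$, until $Z=\epsilon$. Equation (A6) gives $\rho_\alpha-v_\alpha=O(\epsilon^2)$, so the cost is $O(\epsilon^3)$ per unit time and $O(\epsilon^2\ln\epsilon^{-1})$ in total. Finally, ramp to the fixed-point values and hold them. Both $R$ and $w-y$ decay exponentially, so the state converges to $z_{\sigma'}$ within the stated cost. ∎

We now turn these paths into bounds on waiting times. By Proposition 2(b), the flow from $\mathcal N$ enters any given neighborhood of the set of fixed points within a bounded time. An admissible process follows the flow over bounded times with high probability, by Gronwall's inequality. The fixed points form a compact set, so finitely many of the starting neighborhoods in Proposition 4 cover them.

Concatenating these pieces gives the following bounds. Each holds within a time $T_0$ independent of $N$, unless the process first leaves $\mathcal N$.

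- **(W1)** From any state in $\mathcal N$, with probability at least $[\![0]\!]$, the process comes within any prescribed distance of $z_\sigma$ for some maximal clique $\sigma$.
- **(W2)** From close enough to $z_\sigma$, with probability at least $[\![-\Phi(|M|/|\sigma|)]\!]$, it comes within any prescribed distance of a state parked on $M$. The same bound holds for visiting a given maximal clique that contains $M$.

If a target is reached within time $T_0$ with probability at least $p$ from every state, its mean hitting time is at most $T_0/p$. In particular, the mean time to visit some maximal clique is at most $[\![0]\!]$.

### 6. Proof of the lifetime rule

Let $T$ be the time in Theorem 1. By Proposition 1, the outside clusters have total intensity at most $2nN\eta_N$ before $T$. Put $\eta_N'=|\ln\eta_N|^{-1/2}$. The probability that they emit more than $N\eta_N'$ spikes in a unit interval is at most

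$$(2en\eta_N/\eta_N')^{N\eta_N'},$$

which is superexponentially small in $N$. So their contributions to all voltages vanish uniformly as $N\to\infty$, until $T$ or the end of the period in Proposition 1.

Over this period, with high probability, the state built from the spikes of $\sigma$ and the inhibitory population agrees with an admissible process for the complete graph on $\sigma$. For that graph $\Lambda-1=k(J-1)$, so (4) holds. Up to an error vanishing as $N\to\infty$, the average voltage of an outside cluster $j$ is

$$u-(\delta+\epsilon)\sum_{\alpha\in\sigma,\ \alpha\not\to j}x_\alpha . \tag{A7}$$

Define departures using the $m$ of Theorem 1. Before a departure, the sum in (A7) is at least $a$, so (A7) is at most $-\delta a/2$ for small $\epsilon$. Proposition 5(a) gives the lower bound on $T$.

For the upper bound, choose $j$ whose set $M$ of in-neighbors in $\sigma$ has size $m$. Near a state parked on $M$, (A7) exceeds $\epsilon^2/2$. By (W1) and (W2), the admissible process reaches such a state in mean time at most $[\![\Phi(m/k)]\!]$. Markov's inequality finishes the proof. ∎

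### 7. Proof of the succession rule

The largest overlap $m$ equals the largest number of neighbors in $\sigma$ of an outside vertex. Write $\Phi=\Phi(m/k)$.

A visit to another maximal clique requires a departure, so Proposition 5(a) gives the lower bound on the switching time. For the upper bound, use (W1) to approach some maximal clique. If it is $\sigma$, use (W2) to continue to a clique of overlap $m$. The mean switching time is thus at most $[\![\Phi]\!]$. This proves part 1.

For part 2, put $t=\exp\{N\epsilon b(\Phi+c_*/2)\}$. With high probability the switch occurs by time $t$. By (A5), the expected number of departures before both the switch and $t$ is at most $[\![c_*/2]\!]$. The expected number of uneven ones is at most $[\![-c_*/2]\!]$.

After an even departure, each member of the core satisfies the hypothesis of Proposition 5(b). The next visit to a maximal clique takes mean time at most $[\![0]\!]$. Except with probability $[\![-c_*]\!]$, all rates in the core therefore stay above $b/(2n)$ until that visit, so the clique visited contains the core.

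The total probability of an exception is at most $[\![-c_*/2]\!]$. This tends to zero once $a$ and then $\epsilon$ are small. With high probability, the first new clique therefore contains $m$ vertices of $\sigma$. ∎

### 8. Proof of the sequence rule

Write $o_l=(l,4)$ and $P_l=B_l\setminus\{o_l\}$. Every edge between blocks joins some $o_l$ to some $P_j$, so no triangle meets three blocks. The maximal cliques of $G(H)$ are therefore the blocks and the triangles

$$\{o_l,(j,1),(j,2)\},\qquad l\to j .$$

Each $o_l$ satisfies the hypothesis of Proposition 5(c). No vertex outside a block has more than two neighbors in it, so we define departures from blocks with $m=2$.

Each triangle shares two vertices with a block. By (W1) and (W2), from any state in $\mathcal N$,

$$\mathbb E[\text{time to visit a block}]\le[\![\Phi(2/3)]\!]. \tag{A8}$$

The vertices $o_l$ are pairwise nonadjacent, and no edges join different sets $P_l$. So whenever all $x_{o_l}\le b-a$, exactly one $P_l$ carries total rate at least $a/2$, and the others carry $o(1)$. Call this $l$ the *current index*.

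Jumps have size $O(1/N)$, so the current index can change only across a period in which some $x_{o_l}>b-a$. At the end of such a period, the active set $P_j$ must contain a neighbor of $o_l$. The current index is then $l$ or an out-neighbor of $l$ in $H$.

Let $T$ be the time of the first visit to a block other than $B_i$.

*Upper bound on $T$.* Divide time into rounds. A round starts at a visit to $B_i$, runs for a fixed time $T_0$, and then continues until a block is visited.

We first bound the probability that a round includes a visit to another block. The subsolution in Proposition 5(a) does not increase along the flow. So the flow from a visit to $B_i$ never departs, and it converges to $z_{B_i}$. Choose an arrow $i\to j$. By (W2), for suitable $T_0$, its triangle is visited within time $T_0$ with probability at least $[\![-\Phi(1/4)]\!]$.

The current index is then $j$. By (A8) and Proposition 5(c), the probability that any $x_{o_l}$ reaches $b-a$ before the next visit to a block is at most

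$$[\![\Phi(2/3)-\Phi(1/3)]\!], \tag{A9}$$

which tends to zero. Each round therefore includes a visit to another block with probability at least $[\![-\Phi(1/4)]\!]$.

Next we bound the length of a round. The first visit to any maximal clique after time $T_0$ occurs at mean time at most $[\![0]\!]$. That clique is $B_i$ unless there has been a departure, which has probability at most $[\![-\Phi(1/2)]\!]$. In that case (A8) bounds the remaining time. Since $\Phi(2/3)<\Phi(1/2)$, a round has mean length at most $[\![0]\!]$. Hence $\mathbb ET\le[\![\Phi(1/4)]\!]$.

*Direction.* Put $t=\exp\{N\epsilon b(\Phi(1/4)+1/20)\}$, so that $T\le t$ with high probability. Before $T$, a rate $x_{o_l}$ with $l\ne i$ can reach $b-a$ only between a departure from $B_i$ and the next visit to a block. At each departure these rates are $o(1)$, so the bound (A9) applies to each such excursion.

By (A5), the probability that this happens before $\min(T,t)$ is at most

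$$[\![\Phi(1/4)+\tfrac1{20}-\Phi(1/2)+\Phi(2/3)-\Phi(1/3)]\!].$$

By (5), the number in brackets is less than $-1/20$. So with high probability, $x_{o_i}$ is the only one of the rates $x_{o_l}$ to reach $b-a$ before $T$. The current index at time $T$ is then an out-neighbor of $i$, as claimed.

*Lower bound on $T$.* On the same event, $x_{o_i}$ must reach $b-a$ before $T$. When it first does so, the current index is still $i$, so the activity lies in $B_i$. By Proposition 5(c), this happens by time $t'$ with probability at most $(1+t')[\![-\Phi(1/4)]\!]$. Thus $T$ has exponent $\Phi(1/4)$.

All these bounds hold conditionally on the past from any visit to a block. A union bound extends them to any fixed number of steps. ∎
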